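# Wilks' Statistic Characterizes the Sample Complexity of Linear Ensemble Methods under the Cross-Entropy Loss

Claude

*Autonomous unpublished manuscript*

**Running Title:** Sample complexity of linear ensemble methods

**Keywords:** ensemble methods, class posterior probability estimates, cross-entropy, likelihood ratio, minimax risk, capacity control

**Mathematics Subject Classification:** 68T10, 62C20, 62G08

## Abstract

A linear ensemble method combines base classifiers through convex weights and stochastic relabellings of their outputs. Under the cross-entropy loss, it estimates the class posterior probabilities. We determine how many examples this requires for an arbitrary family of base classifiers, finite or not. For a fixed number of categories, three quantities are equivalent up to constants: the minimax excess cross-entropy over all distributions, the largest optimism of the training loss, and the largest expected log-likelihood ratio per example when the model is true. No logarithmic factor is lost. No lower bound on the probabilities, no entropy condition and no regularity condition is assumed.

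## 1 Introduction

Guermeur [13] proposed to combine multi-class support vector machines (M-SVMs) by means of linear ensemble methods (LEMs). A combiner was to meet two requirements: its outputs should estimate the class posterior probabilities, and its sample complexity should be low. The first was addressed by a consistency statement in Kullback-Leibler divergence, the second by a bound on a Natarajan dimension with margin. That dimension controls bounded losses, whereas the cross-entropy is unbounded. This leaves open the question of which measure of capacity governs the estimation of the probabilities themselves.

The available answers are partial. When the model contains the truth, metric entropy gives the rates in Hellinger distance [4]. It also gives the rates in Kullback-Leibler divergence when the two losses are comparable [20, 25], and otherwise up to logarithmic factors [3]. For misspecified convex models, the guarantees either concern a weaker divergence [8, 16] or require densities bounded away from zero [10, 17]. Dalalyan and Sebbar [10] single out the control of small values of the estimate as an important problem. Recently, Compton et al. [9] obtained the optimal rates for mixtures of finitely many arbitrary densities in the well-specified case. They left open the removal of the logarithmic factors under misspecification.

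For regular parametric models, there is a classical asymptotic answer. The expected log-likelihood ratio tends to half the number of parameters [24]. Divided by the sample size, this number is both the optimism of the training loss and the excess risk, which is the basis of Akaike's criterion [1, 11]. Non-asymptotic studies of these quantities, such as [5, 7], deal with bounded losses or Gaussian noise, and with the empirical risk minimizer.

We prove that the classical relation holds, up to constants and for every sample size, in all the models on which LEMs operate. It suffices to take the worst case on each side. The minimax excess cross-entropy, over distributions which need not belong to the model, is then determined by the likelihood ratio statistic under distributions which do. This statistic thus plays for the excess risk the part that Shtarkov's sum [21] plays for the cumulative regret. As a consequence, any distribution-free bound on the well-specified likelihood ratio becomes an oracle inequality in Kullback-Leibler divergence with leading constant one.

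Section 2 defines the models and the learning problem. Section 3 states the characterization. Section 4 deals with its use, and Section 5 concludes. The proofs are in the appendix.

## 2 Linear ensemble models

### 2.1 Theoretical framework

There are $Q\ge2$ categories. The description space $\mathcal X$ is taken to be countable, to avoid questions of measurability. No bound depends on its cardinality. Let $\mathcal Z=\mathcal X\times[\![1,Q]\!]$, and let $U_Q$ be the simplex of probability vectors of $\mathbb R^Q$. A *classifier* is a function $g:\mathcal X\to U_Q$, identified with the function $g(x,k)=g_k(x)$ on $\mathcal Z$.

We write $\mu[\varphi]$ for the integral of $\varphi$ with respect to a measure $\mu$, and $\mu[\varphi;E]$ for its integral over $E$. The *cross-entropy* of $g$ under a probability measure $P$ on $\mathcal Z$ is
$$L_P(g)=-P[\ln g].$$
Up to a term independent of $g$, it is the mean Kullback-Leibler divergence between the class posterior probabilities and $g(X)$. The empirical measure of an $n$-sample from $P$ is denoted $P_n$. The letter $C$ stands for absolute constants, whose value may change from one line to the next.

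### 2.2 Class of functions and learning problem

A $Q\times Q$ matrix is *stochastic* if its columns belong to $U_Q$.

**Definition 1 (Linear ensemble model)** *A linear ensemble model is a non empty convex set $\mathcal G$ of classifiers, closed under pointwise convergence, such that $Bg\in\mathcal G$ for every $g\in\mathcal G$ and every stochastic matrix $B$.*

Such a set is compact for pointwise convergence. It contains all the constant classifiers, including the uniform one, $u\equiv1/Q$. Its *bi-class part*
$$\mathcal G_2=\{(g_1,1-g_1):g\in\mathcal G\}$$
is a linear ensemble model with two categories.

**Definition 2 (Minimax excess risk)** *An LEM trained on $m$ examples is any map $\hat g$ from $\mathcal Z^m$ into $\mathcal G$. We set*
$$\mathcal E_m(\mathcal G)=\inf_{\hat g}\ \sup_P\Big\{\mathbb E\,L_P(\hat g)-\min_{g\in\mathcal G}L_P(g)\Big\},$$
*where $P$ ranges over all probability measures on $\mathcal Z$.*

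The sample complexity at accuracy $\varepsilon$ is the least $m$ such that $\mathcal E_m(\mathcal G)\le\varepsilon$.

### 2.3 Discussion

By Proposition 4 in [13], the multivariate linear model built on $N$ classifiers $g^{(j)}$ consists of the functions $\sum_j\Theta_jB_jg^{(j)}$, with $\Theta\in U_N$ and $B_j$ stochastic. It is thus the smallest linear ensemble model containing these classifiers. Definition 1 extends this construction to an arbitrary family.

It covers, for instance, the ensembles generated by all decision trees of a given depth. It also covers the $U_Q$-valued functions of the form $\bar h+b$ used by the M-SVMs, where $b$ is constant and the kernel norms satisfy $\sum_k\|\bar h_k\|\le\Lambda$. These models can have infinite dimension, and their elements can vanish.

## 3 Sample complexity of the linear ensemble methods

### 3.1 Two measures of capacity

**Definition 3 (Optimism)** *Let*
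$$\omega_n(\mathcal G,P)=\min_{g\in\mathcal G}L_P(g)-\mathbb E\min_{g\in\mathcal G}L_{P_n}(g),\qquad \omega_n(\mathcal G)=\sup_P\omega_n(\mathcal G,P).$$

**Definition 4 (Wilks capacity)** *Let*
$$W_n(\mathcal G)=\sup_{P_X,\ g^0\in\mathcal G}\ \mathbb E\max_{g\in\mathcal G}\sum_{i=1}^n\ln\frac{g(X_i,Y_i)}{g^0(X_i,Y_i)},$$
*where the examples are independent, $X_i\sim P_X$, and $Y_i$ has conditional distribution $g^0(X_i)$.*

**Proposition 1** *The sequence $\omega_n(\mathcal G,P)$ is nonincreasing in $n$, and*
$$\tfrac14\le W_n(\mathcal G_2)\le W_n(\mathcal G)\le n\,\omega_n(\mathcal G).$$

### 3.2 Characterization of the minimax excess risk

**Theorem 1 (Main result)** *For every linear ensemble model $\mathcal G$ and every $m\ge1$, with $n=450m$,*
$$\frac{W_n(\mathcal G)}{4n}\le\frac{\omega_n(\mathcal G)}4\le\mathcal E_m(\mathcal G)\qquad\text{and}\qquad\min\{\mathcal E_m(\mathcal G),1\}\le CQ\,\frac{W_n(\mathcal G)}n .$$

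The classifier $u$ ensures that $\mathcal E_m(\mathcal G)\le\ln Q$. Hence the three quantities are equivalent up to factors depending only on $Q$. Theorem 1 follows from Proposition 1 and the next two results.

**Theorem 2 (Lower bound)** *For every $m\ge1$, $\ \mathcal E_m(\mathcal G)\ge\frac14\,\omega_{450m}(\mathcal G)$.*

It was known that learnability forces the optimism to vanish, with a polynomial loss in the rate [19]. We avoid that loss by using Bayesian bootstrap weights [18] as a prior.

**Theorem 3 (Upper bound)** *For all $n\ge m\ge1$,*
$$\min\{\mathcal E_m(\mathcal G),1\}\le CQ\,\frac{W_n(\mathcal G_2)}m .$$

**Remark 1** *The factor $Q$ in Theorem 3 cannot be improved. For the model of constant classifiers, $W_n(\mathcal G_2)\le1$, as is seen by bounding the Kullback-Leibler divergence by the $\chi^2$ divergence. The minimax risk of this multinomial model is known to be of order $Q/m$ for $m\ge Q$.*

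The main difficulty in Theorem 3 is that an estimate which fits the sample can be far too small elsewhere. Bounding the loss by its maximum on that region costs a logarithmic factor. We remove this factor with a hedging lemma (Lemma 3). Given a prior on $P$, one averages the maximum likelihood estimate with its own expected value. If this average were often too small by a large factor, then independent draws from the prior would be large at different places. By convexity, the model could fit all their samples at once, and its Wilks capacity would be larger than it is.

The Wilks capacity increases with the model. Theorems 2 and 3 therefore yield the following comparisons.

**Corollary 1** *If $\mathcal G\subset\mathcal G'$ are linear ensemble models, then $\min\{\mathcal E_m(\mathcal G),1\}$ is at most $CQ\,\mathcal E_m(\mathcal G')$. It is also at most $CQ\,\mathcal E_m(\mathcal G_2)$.*

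## 4 Implementation and assessment of the linear ensemble methods

The method of Theorem 3 is explicit for each prior, but its prior-free version comes from a minimax theorem. Convex programming suffices if one accepts a logarithmic factor. Let $\mathcal G^\alpha=(1-\alpha)\mathcal G+\alpha u$.

**Proposition 2** *There is an absolute constant $C_0$ with the following property. Suppose that $\alpha=C_0QW_m(\mathcal G_2)/m\le\frac12$. Draw a Poisson variable $K$ with mean $m/4$. If $K\le m$, minimize over $\mathcal G^\alpha$ the cross-entropy of the first $K$ examples. Otherwise, return $u$. The expected excess risk of this method is at most $C\alpha\ln m$, for every $P$.*

Theorem 3 makes the classical theory of well-specified maximum likelihood available for the misspecified cross-entropy.

**Corollary 2** *Let $H$ be nonincreasing. Suppose that for every $P_X$, the Hellinger bracketing entropy at scale $t$ of the joint distributions $\{P_X\otimes g:g\in\mathcal G\}$ is at most $H(t)$. If $\delta>0$ satisfies*
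$$\int_0^{\delta}\sqrt{1+H(t)}\,dt\le\sqrt m\,\delta^2,$$
*then $\min\{\mathcal E_m(\mathcal G),1\}\le CQ\delta^2$.*

As an example, let us replace the logistic post-processing of [13] with arbitrary monotone maps. Given $N$ real-valued scores $h_j$, let $\mathcal G$ consist of the classifiers of the form
$$g_k=\sum_{j=1}^N(\varphi_{jk}+\varphi'_{jk})\circ h_j ,$$
where the maps $\varphi_{jk}$ are nondecreasing, the maps $\varphi'_{jk}$ are nonincreasing, and all are nonnegative. This is a linear ensemble model.

On the ranges of the scores, the square roots of these $2NQ$ maps are monotone and bounded by $1$. Each therefore has bracketing entropy at most $C/t$ [23, Theorem 2.7.5]. Bracketing each at scale $t/\sqrt{2NQ}$ gives $H(t)=C(NQ)^{3/2}/t$, so that
$$\min\{\mathcal E_m(\mathcal G),1\}\le CNQ^2m^{-2/3}.$$
This is the exponent of isotonic regression, obtained for the unbounded loss with no assumption on $P$. By comparison, the sequential bound of [14] for a single monotone map contains a factor $(\ln m)^{2/3}$.

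## 5 Conclusions and ongoing research

For a fixed number of categories, the sample complexity of estimating the class posterior probabilities with an LEM is characterized by the Wilks capacity, whatever the base classifiers.

Several questions remain. The lower bound concerns methods whose output belongs to the model, and we make no claim for the others. We do not know whether the factor $Q$ in Theorem 1 is necessary, or whether an efficient algorithm attains Theorem 3. Finally, the upper bound uses stability under relabelling only in Lemma 1 and to ensure that $u\in\mathcal G$. It would be of interest to extend the characterization to all convex models containing $u$.

## A Proofs of the main results of the article

### A.1 Proof of Proposition 1

The map $\mu\mapsto\min_gL_\mu(g)$ is concave, and $P_{n+1}$ is the mean of its leave-one-out versions. This gives the monotonicity.

In Definition 4, $g^0$ minimizes the risk, whence $W_n(\mathcal G)\le n\omega_n(\mathcal G)$. The middle inequality holds because $(g_1,1-g_1,0,\dots,0)\in\mathcal G$.

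For the first inequality, take $g^0\equiv(\frac1{2n},1-\frac1{2n})$. With probability at least $\frac12$, category $1$ is not observed. The maximal log-likelihood ratio is then at least $\frac12$, and it is always nonnegative. ∎

### A.2 Proof of Theorem 2

Fix $P$, a minimizer $g^*$ of $L_P$ over $\mathcal G$, and $n=450m$. For finite measures $\mu$ that integrate $\ln g^*$, set
$$V(\mu)=\sup_{g\in\mathcal G}\mu[\ln(g/g^*)].$$
This function is nonnegative, positively homogeneous and subadditive, and $V(P)=0$. The proof has three steps.

**1. The prior.** Let $Z_1,\dots,Z_n\sim P$ and standard exponential variables $E_1,\dots,E_n$ be independent. Set
$$\mu=\sum_iE_i\delta_{Z_i},\qquad S=\sum_iE_i,\qquad\Phi=\mathbb EV(\mu).$$
Then $\Phi\le n\ln Q$, and Jensen's inequality gives $\Phi\ge n\,\omega_n(\mathcal G,P)$.

Let $R_k$ be the Bayes excess risk of LEMs trained on $k$ examples, when the distribution is the random measure $\mu/S$. The sequence $R_k$ is nonincreasing, and $R_m\le\mathcal E_m(\mathcal G)$. Since $S$ is independent of $\mu/S$, the method which returns $g^*$ shows that $R_0\le\Phi/n$.

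**2. A sample of random size.** Let $c=1/75$. Observe each $Z_i$ exactly $n_i$ times, where the $n_i$ are conditionally independent Poisson variables with means $cE_i$. Let $\mathcal S$ be the $\sigma$-field generated by the $n_i$ and by the $Z_i$ with $n_i>0$. We have $\Pr(n_i=j)=c^j/(1+c)^{j+1}$ and
$$\mathbb E[\mu\mid\mathcal S]=\frac1{1+c}\Big(\sum_{n_i>0}(1+n_i)\delta_{Z_i}+\sum_{n_i=0}P\Big).$$

For $j\ge1$, we have $c^j/2\le e^{-(2j+3)}$. We can therefore couple each $n_i$ with a standard exponential variable $E'_i$ which is uniform on $[2j+1,2j+3]$ given $n_i=j\ge1$. We do so independently over $i$ and independently of the $Z_i$. Note that $\mathbb E[E_i'\mid n_i=0]\le1+c\le2$.

The measure $\mu'=\sum_iE_i'\delta_{Z_i}$ has the law of $\mu$. Moreover, $(1+c)\,\mathbb E[\mu\mid\mathcal S]$ equals $\frac12\mathbb E[\mu'\mid\mathcal S]$ plus a nonnegative multiple of $P$. The properties of $V$ and Jensen's inequality give
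$$\mathbb EV\big(\mathbb E[\mu\mid\mathcal S]\big)\le\Phi/2.\tag{1}$$

**3. A sample of fixed size.** Let $K=\sum_in_i$. The pair $(S,K)$ is independent of $\mu/S$. Put in random order, the observations form a $K$-sample from $\mu/S$.

For any LEM $\hat g$ trained on them, $\mathbb E\,\mu[\ln(\hat g/g^*)]\le\Phi/2$ by (1). Its excess risk multiplied by $S$ thus has mean at least $\Phi/2$. Hence
$$\frac\Phi2\le\mathbb E[SR_K]\le nR_m+\frac\Phi n\,\mathbb E[S;K<m].$$
Since $\Pr(K<m\mid S)$ decreases with $S$, we have $\mathbb E[S;K<m]\le n\Pr(K<m)$. The variable $K$ has mean $6m$ and variance $6.08m$, so $\Pr(K<m)\le\frac14$ by Chebyshev's inequality. Consequently, $R_m\ge\Phi/(4n)\ge\omega_n(\mathcal G,P)/4$. ∎

### A.3 Proof of Theorem 3

Fix $n\ge m$. Let $\kappa\in(0,\frac12]$ be an absolute constant, to be chosen in Lemma 4. The constants that appear before this choice do not depend on it. Set
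$$w=\frac{30\,Q\,W_n(\mathcal G_2)}\kappa,\qquad\alpha=\frac wn,\qquad s=\frac\alpha Q .$$
By Proposition 1, $w\ge15Q$. The theorem is trivial if $\alpha>\frac12$, so we assume that $\alpha\le\frac12$.

Let $\mathcal F=\mathcal G^\alpha$. This is a compact convex subset of $\mathcal G$. It contains $u$, and its elements take their values in $[s,1]$. The expectation of a random element of $\mathcal F$ belongs to $\mathcal F$. We write $\Pi\sim\mathrm{PP}(\nu)$ when the random counting measure $\Pi$ is a Poisson process with intensity $\nu$.

The proof rests on five lemmas. The first one is the only place where the Wilks capacity enters.

**Lemma 1 (Poisson likelihood ratios)** *Let $\xi$ be a measure on $\mathcal Z$ of mass at most $2Qn$, let $f^0\in\mathcal F$, and let $\Pi\sim\mathrm{PP}(f^0\xi)$. Then*
$$\mathbb E\sup_{f\in\mathcal F}\Big\{\Pi[\ln(f/f^0)]-\xi[f-f^0]-\kappa\,\xi[(f-f^0)^2]\Big\}\le w .$$

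**Proof** Write $\xi$ as a sum of at most $Q+2Q/\kappa\le3Q/\kappa$ measures, each carried by a single category and of mass at most $\kappa n$. The left-hand side is subadditive in $\xi$. It thus suffices to bound it by $10W_n(\mathcal G_2)$ for one such measure, carried by category $k$ and of mass $b>0$. We view it as a measure on $\mathcal X$.

Let $\lambda=b/(2n)\le\kappa/2$. By stability under relabelling, $(\lambda f_k,1-\lambda f_k)\in\mathcal G_2$ for all $f\in\mathcal F$. Draw a Poisson number $K$ of examples, with mean $2n$, from the marginal $\xi/b$ and the classifier $(\lambda f^0_k,1-\lambda f_k^0)$. The two categories give independent Poisson processes, with intensities $f^0_k\xi$ and $(1-\lambda f_k^0)\xi/\lambda$.

We use $q\ln(q'/q)\ge(q'-q)-(q'-q)^2/q'$, with $q=1-\lambda f_k^0$ and $q'=1-\lambda f_k\ge\frac12$. The mean contribution of the second category to the log-likelihood ratio of $f$ is then at least
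$$-\xi[f_k-f_k^0]-2\lambda\,\xi[(f_k-f_k^0)^2].$$
By Jensen's inequality, the quantity to be bounded is at most the expected maximal log-likelihood ratio of the $K$ examples.

Given $K\ge n$, this expectation is at most $(K/n)W_n(\mathcal G_2)$ by Proposition 1. Given $K<n$, it is at most $n\ln2$, which bounds the conditional entropy of the labels. Since $\Pr(K<n)\le2/n$, the total is at most $2W_n(\mathcal G_2)+2\le10W_n(\mathcal G_2)$. ∎

**Lemma 2** *Let $\Lambda\ge1$, $z_1,\dots,z_r\in\mathcal Z$, and $a_1,\dots,a_r\ge\Lambda s$. If $(\sigma_i)$ is a Rademacher sequence, then*
$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^r\sigma_i\min\{f(z_i)/a_i,1\}\le C\Big(\frac r\Lambda+r^{3/4}w^{1/4}\Big).$$

**Proof** Let $\mathcal Y\subset[0,1]^r$ be the set of vectors $(\min\{f(z_i)/a_i,1\})_i$. A set $I$ of indices is *$\gamma$-shattered* if there are levels $b_i$ such that every choice between $y_i\le b_i$ and $y_i\ge b_i+\gamma$, for $i\in I$, is realized in $\mathcal Y$. Let $d(\gamma)$ be the largest size of such a set. We claim that
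$$d(\gamma)\le6w/\gamma\qquad\text{for }4/\Lambda\le\gamma\le1.\tag{2}$$

Otherwise, there is a $\gamma$-shattered set $I$ of size $\lceil6w/\gamma\rceil\le2\Lambda w$, and its levels satisfy $b_i+\gamma\le1$. By the separation theorem, the compact convex set $\{(f(z_i)/a_i)_{i\in I}:f\in\mathcal F\}$ contains the box $\prod_{i\in I}[b_i,b_i+\gamma]$. In particular, the points $z_i$, $i\in I$, are distinct.

Let $f^0$ realize the top corner of the box. Let $\xi=\sum_{i\in I}\delta_{z_i}/a_i$, whose mass is at most $2w/s=2Qn$. The process $\Pi$ of Lemma 1 misses each $z_i$ with probability at least $1/e$. Choose $f$ realizing the corner which is low exactly at the missed points. Each missed point contributes $\gamma-\kappa\gamma^2a_i\ge\gamma/2$ to the supremum, because $\gamma a_i=f^0(z_i)-f(z_i)\le1$. The other points contribute $0$. Lemma 1 gives $\gamma|I|/(2e)\le w$, a contradiction.

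By Theorem 1 of Mendelson and Vershynin [15], for $0<t<1$, the set $\mathcal Y$ has a $t$-net in the normalized Euclidean norm with at most $(2/t)^{Cd(c_0t)}$ elements, where $c_0\in(0,1]$ is absolute. If $t\ge4/(c_0\Lambda)$, then (2) bounds the logarithm of this number by $Cw/t^2$. The maximal inequality for finite sets bounds the expectation by $tr+C\sqrt{rw}/t$. Take $t=\max\{4/(c_0\Lambda),(w/r)^{1/4}\}$. The lemma is trivial if this value is at least $1$. ∎

**Lemma 3 (Hedging)** *Let $(\pi,h)$ be a random pair taking finitely many values, where $\pi$ is a finite measure on $\mathcal Z$ and $h\in\mathcal F$. Given this pair, let $\Pi\sim\mathrm{PP}(\pi)$. Let $A=A(\Pi)\in\mathcal F$ be any estimator, and set*
$$\bar A=\mathbb EA,\qquad g=\tfrac12(A+\bar A),\qquad p=\mathbb E\,\pi(h>8\bar A),\qquad q=\mathbb E\,\Pi[h/A;\,h>2A].$$
*Then, for every integer $j\ge1$,*
$$\mathbb E\,\pi(h>2\cdot8^jg)\le C\,2^{-j/4}\big(p+p^{3/4}(q+w)^{1/4}\big).$$

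**Proof** Let $\Lambda=2^j$ and $E=\{h>\Lambda^3\bar A\}$, so that $\mathbb E\pi(E)\le p$. Take $\Lambda$ independent copies $(\pi^l,h^l,E^l)$ of $(\pi,h,E)$.

For each $l$, draw a process $\mathrm{PP}(2\pi^l)$ and give its points independent uniform signs. The positive and negative points form two conditionally independent processes $\Pi^l_+$ and $\Pi^l_-$, each with intensity $\pi^l$. Set
$$A^l=A(\Pi_+^l),\qquad f=\frac1\Lambda\sum_lA^l\in\mathcal F .$$

Retain the points $z$ of copy $l$ that lie in $E^l$, and give them the levels $a=h^l(z)/\Lambda^2\ge\Lambda s$. Conditionally on the retained points and their levels, the signs form a Rademacher sequence. The mean number of retained points is at most $2\Lambda p$. Lemma 2 and Jensen's inequality give
$$\Sigma:=\mathbb E\sum_{\text{retained}}\sigma\min\{f(z)/a,1\}\le C\big(p+(\Lambda p)^{3/4}w^{1/4}\big).\tag{3}$$

At a retained point of copy $l$,
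$$\frac fa=\frac{\Lambda A^l}{h^l}+\frac\Lambda{h^l}\sum_{l'\ne l}A^{l'} .$$
The last term is nonnegative, and its mean given copy $l$ is at most $\Lambda^2\bar A/h^l\le1/\Lambda$. Let $y=\min\{\Lambda A/h,1\}$. Treating the two signs separately, we obtain
$$\frac\Sigma\Lambda\ge\mathbb E\,\Pi[y;E]-\mathbb E\,\pi[y;E]-\frac p\Lambda=\mathbb E\,\pi[1-y;E]-\mathbb E\,\Pi[1-y;E]-\frac p\Lambda,\tag{4}$$
where the equality uses $\mathbb E\Pi(E)=\mathbb E\pi(E)$.

The function $1-y$ vanishes unless $h>\Lambda A$. Hence
$$\mathbb E\,\Pi[1-y;E]\le\min\{p,q/\Lambda\}\le p^{3/4}(q/\Lambda)^{1/4}.$$
The set $\{h>2\Lambda^3g\}$ is contained in $E$, and $1-y\ge\frac34$ on it. Combining (3) and (4) proves the lemma. ∎

Given a finite measure $\xi$, define
$$\Delta(f,g)=\xi\Big[\frac{(f-g)^2}{f+g}\Big].$$
This function is jointly convex and lies between $\xi[(\sqrt f-\sqrt g)^2]$ and twice that quantity. On $\mathcal F$, we have $\xi[(f-g)^2]\le2\Delta(f,g)$. From now on, $\eta=10^{-3}$.

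**Lemma 4 (Local entropy)** *The absolute constants $\kappa$ and $C_1$ can be chosen so that the following holds. Let $\xi$ have mass at most $2Qn$, let $f^*\in\mathcal F$, and let $M\ge C_1w$. Then*
$$\mathcal F_M=\{f\in\mathcal F:\Delta(f,f^*)\le M\}$$
*is covered by at most $e^{\eta M}$ cells $\{f\in\mathcal F_M:\Delta(f,c)\le\eta M\}$, with centres $c\in\mathcal F_M$.*

**Proof** The set $\mathcal F_M$ is compact and convex, and $\Delta\le8M$ on $\mathcal F_M^2$. Let $\theta\in(0,\eta]$ be a constant to be chosen. It suffices to show that $\mathcal F_M$ cannot contain $J=\lceil e^{\theta M}\rceil$ functions whose pairwise values of $\Delta$ exceed $\eta M$.

Suppose that it does, and let $h$ be uniformly distributed on them. We show that a small sample carries little information on $h$, and yet identifies it.

**1. An estimator.** For $\tau\in(0,\frac12]$, let $\Pi_\tau\sim\mathrm{PP}(\tau h\xi)$. Let $A$ maximize $\Pi_\tau[\ln f]-\tau\xi[f]$ over $\mathcal F_M$, and let $g_\tau=\frac12(A+\mathbb EA)\in\mathcal F_M$. We apply Lemma 3 with $\pi=\tau h\xi$.

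First, $p\le2\tau\,\mathbb E\Delta(h,\mathbb EA)\le16\tau M$. Next, the optimality of $A$ gives $\Pi_\tau[h/A-1]\le\tau\xi[h-A]$. Therefore
$$\Pi_\tau\big[h/A-1-\ln(h/A)\big]\le\Pi_\tau[\ln(A/h)]-\tau\xi[A-h].$$
By Lemma 1, the right-hand side has mean at most $w+16\tau M$. The function $v-1-\ln v$ is nonnegative, and at least $v/7$ for $v\ge2$. Hence $q\le7(w+16\tau M)$. With $\phi(\tau)=\tau M+(\tau M)^{3/4}w^{1/4}$, we obtain
$$\tau\,\mathbb E\,\xi[h;\,h>2\cdot8^jg_\tau]\le C\,2^{-j/4}\phi(\tau).\tag{5}$$

**2. The information is small.** For positive numbers $h$ and $g$, considering the cases $h\le16g$ and $h>16g$ shows that
$$h\ln\frac hg-h+g\le17\frac{(h-g)^2}{h+g}+3h\sum_{j\ge1}\mathbf 1\{h>2\cdot8^jg\}.$$
By (5), the mean Kullback-Leibler divergence of $\mathrm{PP}(\tau h\xi)$ from $\mathrm{PP}(\tau g_\tau\xi)$ is thus at most $C\phi(\tau)$.

Let $\Pi'_\tau$ be a copy of $\Pi_\tau$, independent of it given $h$. The chain rule for mutual information yields
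$$I(h;\Pi_{2\tau})\le I(h;\Pi_\tau,\Pi'_\tau)\le I(h;\Pi_\tau)+C\phi(\tau).$$
The information $I(h;\Pi_\tau)$ tends to $0$ with $\tau$, since the elements of $\mathcal F$ lie in $[s,1]$. Summing over $\tau,\tau/2,\tau/4,\dots$ gives
$$I(h;\Pi_\tau,\Pi_\tau')\le C\phi(\tau).\tag{6}$$

**3. The function can be identified.** Write $g=g_\tau$ and $f^\tau=(1-\tau)g+\tau f$. Let $\Pi$ be the sum of $\Pi_\tau'$ and a process $\mathrm{PP}((1-\tau)g\xi)$ simulated from $\Pi_\tau$. Given $(h,\Pi_\tau)$, we have $\Pi\sim\mathrm{PP}(h^\tau\xi)$. Let $h'$ be a copy of $h$, independent of it given $(\Pi_\tau,\Pi)$. Set
$$\ell(f)=\Pi[\ln f]-\xi[f],\qquad\psi=\Big(\frac{h-h'}{h+h'+g}\Big)^2 .$$

The inequality $\ln\frac{x+y}{2\sqrt{xy}}\ge\frac12\big(\frac{x-y}{x+y}\big)^2$ gives
$$\ell\Big(\frac{h^\tau+h'^\tau}2\Big)-\frac{\ell(h^\tau)+\ell(h'^\tau)}2\ge\frac{\tau^2}8\,\Pi[\psi].$$
By symmetry, $\mathbb E\ell(h'^\tau)=\mathbb E\ell(h^\tau)$. Lemma 1, applied conditionally with $f^0=h^\tau$, then bounds the mean of the left-hand side by $w+4\kappa\tau^2M$. Hence
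$$\mathbb E\,\Pi[\psi]\le8w/\tau^2+32\kappa M .$$

Now condition on $(h,\Pi_\tau)$ and replace $h'$ by any fixed one of its $J$ values. Since $h^\tau\ge g/2$ and $1-e^{-\psi}\ge\psi/2$, we have $\mathbb E\exp(\frac14\xi[g\psi]-\Pi[\psi])\le1$. The maximum of the exponent over the $J$ values therefore has mean at most $\ln J$. Consequently,
$$\mathbb E\,\xi[g\psi]\le4\big(\ln J+8w/\tau^2+32\kappa M\big).$$

Let $T=2\cdot8^j$. Distinguishing the cases $g/T\le h+h'\le2Tg$, $\ h+h'>2Tg$ and $h+h'<g/T$, we find
$$\frac{(h-h')^2}{h+h'}\le3Tg\psi+h\,\mathbf 1\{h>Tg\}+h'\,\mathbf 1\{h'>Tg\}+\frac2T\,\frac{(h-g)^2}{h+g}.$$
Suppose that $M\ge w/\tau$, so that $\phi(\tau)\le2\tau M$. The pairs $(h,g)$ and $(h',g)$ have the same law. Thus (5) gives
$$\mathbb E\Delta(h,h')\le12T\big(\ln J+8w/\tau^2+32\kappa M\big)+C\,2^{-j/4}M.\tag{7}$$

**4. Choice of the constants.** We choose, in this order:

- $j$, so that the last term of (7) is at most $\eta M/4$;
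- $\theta$ and $\kappa$, so that $12T(2\theta+32\kappa)\le\eta/8$;
- $\tau$, so that the bound (6) is at most $\theta M/4$ whenever $M\ge w/\tau$;
- $C_1$, so that $M\ge C_1w$ implies $M\ge w/\tau$, $\ \theta M\ge4$ and $96Tw/\tau^2\le\eta M/8$.

Then $\ln J\le2\theta M$, and (7) gives $\mathbb E\Delta(h,h')\le\eta M/2$. Hence $\Pr(h'\ne h)\le\frac12$. As $h'$ is generated from $(\Pi_\tau,\Pi'_\tau)$, Fano's inequality and (6) give $\theta M/2\le\theta M/4+\ln2$. This contradicts $\theta M\ge4$. ∎

We now return to an arbitrary distribution $P$. As in robust testing [2], we use a bounded transform of the likelihood ratio,
$$\chi(f,g)=\frac{f-g}{f+g}.$$
It is concave in $f$, its absolute value satisfies the triangle inequality, and
$$(1+f/g)\,\chi(f,g)^2=f/g-1-2\chi(f,g).\tag{8}$$

Let $f_P$ minimize $L_P$ over $\mathcal F$. Then $P[f/f_P]\le1$ for all $f\in\mathcal F$. Set
$$\nu=\tfrac m4P,\qquad\xi=\nu/f_P,\qquad\chi_f=\chi(f,f_P),\qquad D_P(f)=-\nu[\chi_f].$$
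Taking $f=u$ shows that $\xi$ has mass at most $Qn$. Integrating (8) gives
$$\nu[\chi_f^2]\le\Delta(f,f_P)\le2D_P(f).\tag{9}$$

**Lemma 5 (Uniform deviation)** *If $\Pi\sim\mathrm{PP}(\nu)$, then*
$$\mathbb E\sup_{f\in\mathcal F}\Big\{\Pi[\chi_f]+\tfrac12D_P(f)\Big\}\le Cw .$$

**Proof** Let $M\ge\max\{C_1,2/\eta\}\,w$. Consider a cell of Lemma 4, with $f^*=f_P$ and centre $c$. Let $Y_c$ be the supremum of $(\Pi-\nu)[\chi_f]$ over this cell. Put
$$b=\frac{f_P}{c+f_P},\qquad\rho=\frac{f+f_P}{c+f_P}.$$
Then $\chi_f-\chi_c=2b(1-1/\rho)$. We have $1-1/\rho\le\ln\rho$ and $1-1/\rho=(\rho-1)-(\rho-1)^2/\rho$. Moreover,
$$\nu\Big[\frac{b(\rho-1)^2}\rho\Big]=\xi\Big[\frac{f_P^2(f-c)^2}{(c+f_P)^2(f+f_P)}\Big]\le\Delta(f,c).$$
Therefore, on the cell,
$$(\Pi-\nu)[\chi_f-\chi_c]\le2\big(\Pi[b\ln\rho]-\nu[b(\rho-1)]\big)+2\eta M .$$

Keep each point $z$ of $\Pi$ with probability $b(z)$. The resulting process has conditional mean $b\Pi$. Its law is $\mathrm{PP}(f^0\xi')$, where $f^0=\frac12(c+f_P)$ and $\xi'=2b^2\xi$ has mass at most $2Qn$. Apply Jensen's inequality, and then Lemma 1 to the functions $\frac12(f+f_P)=\rho f^0$. The quadratic term in that lemma is at most $\Delta(f,c)\le\eta M$. We obtain
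$$\mathbb EY_c\le2w+4\eta M\le5\eta M .$$

We next use Bousquet's inequality [6]. It concerns the supremum $Y$ of centred sums of i.i.d. terms bounded by $1$ in absolute value, with total second moment at most $M$. It states that
$$\Pr\Big(Y>\mathbb EY+\sqrt{2x(M+4\mathbb EY)}+\tfrac23x\Big)\le e^{-x}.$$
It extends to Poisson processes by binomial approximation, the suprema being uniformly integrable. By (9), it applies to $Y_c$. With $x=2\eta M$ and a union bound over the cells,
$$\Pr\Big(\sup_{f\in\mathcal F_M}(\Pi-\nu)[\chi_f]>M/8\Big)\le e^{-\eta M}.$$

Apply this bound to $M,2M,4M,\dots$ With probability at least $1-2e^{-\eta M}$, every $f\in\mathcal F$ satisfies
$$\Pi[\chi_f]+\tfrac12D_P(f)\le(\Pi-\nu)[\chi_f]-\tfrac14\Delta(f,f_P)\le M/8 ,$$
where the first inequality is (9). Integrating over $M$ concludes the proof. ∎

We can now prove Theorem 3.

**Proof** Let $P$ be drawn from a finitely supported prior. Given $P$, let $\Pi_0$ and $\Pi_1$ be independent processes $\mathrm{PP}(\nu)$. Let $Y_i$ be the supremum of Lemma 5 for $\Pi_i$. Let $A_i=A(\Pi_i)$ maximize $\Pi_i[\ln f]$ over $\mathcal F$. Our estimator is
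$$g=\tfrac12(A_1+\bar A),\qquad\bar A=\mathbb E[A_1\mid\Pi_0].$$

**1. The estimates $A_i$.** Optimality gives $\Pi_i[f_P/A_i-1]\le0$. By (8),
$$\Pi_i\big[(1+f_P/A_i)\,\chi_{A_i}^2\big]+D_P(A_i)\le2\Pi_i[\chi_{A_i}]+D_P(A_i)\le2Y_i .\tag{10}$$
Both terms on the left are nonnegative, so each has mean at most $Cw$.

**2. The estimate $\bar A$.** Let $(P',\Pi_1')$ be a copy of $(P,\Pi_1)$, independent of it given $\Pi_0$, and let $A'=A(\Pi_1')$. The convexity of $D_P$ and the definition of $Y_0$ give
$$\mathbb ED_P(\bar A)\le\mathbb ED_P(A')\le2\,\mathbb EY_0-2\,\mathbb E\,\Pi_0[\chi(A',f_P)].$$
Let $a=\chi(A',f_{P'})$ and $b=\chi(f_{P'},f_P)$. The identity $(1+ab)\,\chi(A',f_P)=a+b$ implies
$$-\chi(A',f_P)\le-a-b+\tfrac12(a^2+b^2).$$

Given $P'$, the process $\Pi_0$ is $\mathrm{PP}(\frac m4P')$ and is independent of $A'$. By (9),
$$\mathbb E\,\Pi_0\big[-a+\tfrac12a^2\big]\le2\,\mathbb ED_{P'}(A')\le Cw .$$
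By symmetry between $P$ and $P'$, we have $\mathbb E\,\Pi_0[b]=0$. By the triangle inequality through $A_0$ and by (10), $\mathbb E\,\Pi_0[b^2]\le4\,\mathbb E\,\Pi_0[\chi_{A_0}^2]\le Cw$. Thus $\mathbb ED_P(\bar A)\le Cw$ and, by convexity, $\mathbb ED_P(g)\le Cw$.

**3. The cross-entropy.** Apply Lemma 3 conditionally on $\Pi_0$, with $(\pi,h)=(\nu,f_P)$ and $\Pi=\Pi_1$. By (9), $\mathbb Ep\le4\,\mathbb ED_P(\bar A)\le Cw$. By (10), $\mathbb Eq\le18\,\mathbb EY_1\le Cw$. Hölder's inequality then gives
$$\mathbb E\,\nu(f_P>2\cdot8^jg)\le C\,2^{-j/4}w .$$

Using (8) and $\ln v\le v-1$ where $f_P\le16g$, and $17\chi_g^2\ge\ln16$ elsewhere, we have
$$\ln\frac{f_P}g\le-2\chi_g+17\chi_g^2+3\sum_{j\ge1}\mathbf 1\{f_P>2\cdot8^jg\}.\tag{11}$$
Integrating with respect to $\nu$ and using (9) yields
$$\mathbb E\big[L_P(g)-L_P(f_P)\big]\le Cw/m .$$

**4. Conclusion.** The two processes can be extracted from an $m$-sample unless their total size exceeds $m$. This has probability at most $2/m$, and we then return $u$. The added cost is at most $2(\ln Q)/m\le w/m$. Averaging the output over the Poisson sizes gives a deterministic method with values in $\mathcal F$, whose risk is no larger. Moreover,
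$$L_P(f_P)\le\min_{g\in\mathcal G}L_P(g)-\ln(1-\alpha)\le\min_{g\in\mathcal G}L_P(g)+2w/m .$$
Hence, for every finitely supported prior, some method with values in $\mathcal F$ has Bayes excess risk at most $Cw/m$.

The set $\mathcal F^{\mathcal Z^m}$ of these methods is compact and convex. The Bayes excess risk is continuous and convex in the method, and affine in the prior. By the minimax theorem [12], a single method has excess risk at most $Cw/m$ for every $P$. ∎

### A.4 Proof of Proposition 2

Use the notation of Section A.3, with $n=m$ and $C_0=30/\kappa$. The method returns $A_1$, except on an event of probability at most $2/m$, whose cost is at most $w/m$.

Inequality (11) holds with $A_1$ in place of $g$. Since $f_P/A_1\le1/s\le m$, its sum has at most $\ln m$ nonzero terms, each at most $2\chi_{A_1}^2$. By (9) and (10), the excess risk over $f_P$ is at most $Cw(\ln m)/m=C\alpha\ln m$. Passing from $f_P$ to the minimizer over $\mathcal G$ adds at most $2\alpha$. ∎

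### A.5 Proof of Corollary 2

We use Theorem 7.4 and Corollary 7.5 of van de Geer [22]. Under the stated entropy condition, they show that the maximal log-likelihood ratio of a well-specified $m$-sample exceeds $mt^2$ with probability at most $C\exp(-mt^2/C)$, for all $t\ge C\delta$.

The condition also implies that $m\delta^2\ge1$. Integrating the tail gives $W_m(\mathcal G)\le Cm\delta^2$. Proposition 1 and Theorem 3, with $n=m$, conclude the proof. ∎
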